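# Lower Bounds for Weakly Adaptive Bayesian Quadrature Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanagawa and Hennig proved that Bayesian quadrature converges whenever its acquisition function is *weakly adaptive*. For isotropic Matérn kernels, later work improves their rate by a factor $n^{-1/2}$, which makes it optimal. We show that no such improvement is possible for product Matérn kernels. For smoothness $\nu\ge1/2$ and every dimension $d\ge2$, the best convergence exponent that weak adaptivity can guarantee is exactly $\nu$, the exponent given by their argument. Non-adaptive rules attain $\nu+1/2$. For additive kernels, their rate is attained up to a constant for infinitely many $n$. With unequal smoothness parameters and a Hölder continuous density, almost the full loss also occurs for WSABI with exactly maximized acquisition function. The main tool is a new norming inequality for functions of mixed smoothness.

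## 1 Introduction

Bayesian quadrature approximates an integral
$$\int_\Omega f(x)\pi(x)\,dx$$
from the values of $f$ at design points $x_1,\dots,x_n$, using a Gaussian process (GP) model. In adaptive Bayesian quadrature (ABQ), each new point maximizes an acquisition function that combines the posterior variance with a data-dependent factor. Examples are WSABI [8] and MMLT [5].

Kanagawa and Hennig [10] call such a method weakly adaptive if this factor stays between two positive constants. They show that the design is then a weak greedy sequence, and they bound the quadrature error by the largest posterior standard deviation. They describe the resulting rates as non-tight, since an integral is being controlled through a uniform norm.

For isotropic Sobolev kernels of order $\tau$, the rate can indeed be improved. Weak greedy points have fill distance $O(n^{-1/d})$ [15], which turns the rate $n^{-\tau/d+1/2}$ of [10] into the optimal $n^{-\tau/d}$. This rate deteriorates with the dimension. Product and additive Matérn kernels avoid that deterioration: with univariate smoothness $\nu$, the argument of [10] gives the exponent $\nu$ in every dimension, and the optimal exponent is $\nu+1/2$. We ask whether the missing $1/2$ can be recovered for these kernels too, and show that it cannot.

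Sec. 2 recalls the framework and shows that every weak greedy sequence is the design of a weakly adaptive method. Sec. 3 gives the norming inequality (Thm. 3.3). Sec. 4 derives lower bounds for product kernels (Thm. 4.1) and additive kernels (Thm. 4.5). A separate argument treats WSABI with exact maximization (Thm. 4.6). The main line of proof is
$$\text{Lemma 3.2}\ \Rightarrow\ \text{Thm. 3.3}\ \Rightarrow\ \text{Cor. 3.4}\ \Rightarrow\ \text{Thms. 4.1 and 4.5}.$$

The central notion is a *screen*, a set that meets every short axis-parallel segment. A difference of two univariate oscillations can vanish on a screen and still have a large integral relative to its norm. We prove that the posterior variance on a screen stays comparable to its global maximum until very many points have been placed. A weakly adaptive method can therefore sample on the screen for a long time without seeing that function.

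**Related Work.** Rates for weak greedy algorithms [6] were applied to maximum-variance, or $P$-greedy, designs by Santin and Haasdonk [13], and extended to ABQ in [10]. Wenzel, Santin and Haasdonk [15] obtained the optimal rates for isotropic Sobolev kernels. In such spaces the quality of a design is determined by the distance to the nearest design point [12].

The closest recent work is by Karvonen and Santin [11]. They bound the worst-case quadrature error of weak $P$-greedy designs by $O(n^{1/2}\bar e_n)$, and that of $f$-greedy designs for the kernel mean by $O(\bar e_n)$. Here $\bar e_n$ bounds the entropy numbers of the kernel's unit ball in the uniform norm, and is $n^{-\nu-1/2+o(1)}$ for product Matérn kernels. Our results show that, for these kernels with $\nu\ge1/2$, the factor $n^{1/2}$ cannot be replaced by a smaller power.

Several ingredients have precedents. Lower bounds from functions that vanish on the design go back to Bakhvalov [2]. Two aliased frequencies on the coordinate axes are used in [4] to show that rank-1 lattices are suboptimal for $L_2$ approximation. Norming sets were brought to kernel interpolation in [9], and greedy selection from them is familiar in polynomial interpolation [3].

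**Notation.** Throughout, $\Omega=[0,1]^d$ with $d\ge2$, and $\pi$ is continuous and positive on $\Omega$. We write $x=(x^{(1)},\dots,x^{(d)})=(s,t,z)$, with $s,t\in[0,1]$ and $z\in[0,1]^{d-2}$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on grid sizes.

## 2 Weakly Adaptive Bayesian Quadrature

This section fixes the class of methods and records the upper bound that follows from [10].

### 2.1 Estimators and Acquisition Functions

The integrand is $f=T(g)$, with $T$ continuously differentiable. The latent function $g$ has the prior $\mathcal{GP}(m,k)$, with $m$ and $k$ continuous. As in [10], we assume that $\tilde g:=g-m$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$.

Let $V_n\subset\mathcal H_k$ consist of the functions vanishing on $X_n=\{x_1,\dots,x_n\}$, and let $Q_n$ be the orthogonal projection onto $V_n$. The posterior mean and standard deviation are
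$$m_{g,X_n}=g-Q_n\tilde g,\qquad P_n(x)=\|Q_nk(\cdot,x)\|_{\mathcal H_k}=\sup_{u\in V_n,\ \|u\|_{\mathcal H_k}\le1}|u(x)|. \tag{1}$$
Put $e_n:=\max_\Omega P_n$. The quadrature error is
$$\operatorname{err}_n(g):=\Big|\int\big(T(g)-T(m_{g,X_n})\big)\pi\,dx\Big|.$$

For a continuous weight $w$, let $v_w:=\int k(\cdot,x)w(x)\,dx$ and
$$E_n(w):=\|Q_nv_w\|_{\mathcal H_k}=\sup_{u\in V_n,\ \|u\|_{\mathcal H_k}\le1}\int uw\,dx. \tag{2}$$
For $T(y)=y$ and a fixed design, $E_n(\pi)$ is the worst-case error over $\|\tilde g\|_{\mathcal H_k}\le1$. No estimator using the same points does better, because $m+u$ and $m-u$ give the same data for $u\in V_n$.

The methods of [10] choose their points by the rule
$$a_n(x_{n+1})\ge\tilde\gamma\max_\Omega a_n,\qquad a_n:=F(q^2P_n^2)\,b_n\qquad(n\ge0). \tag{3}$$
Here $0<\tilde\gamma\le1$ and $q$ is continuous and positive. We take $F(y)=y^\delta$ with $\delta>0$, or $F(y)=e^y-1$. *Weak adaptivity* means that $C_L\le b_n\le C_U$ for all $n$, with constants $C_L,C_U>0$.

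**WSABI [8]** has $T(y)=\alpha+y^2/2$, $F(y)=y$, $q=\pi$ and $b_n=m_{g,X_n}^2+\xi P_n^2$. The variant WSABI-L has $\xi=0$, and WSABI-M has $\xi=1/2$.

**MMLT [5]** has $T(y)=e^y$, $F(y)=e^y-1$, $q=1$ and $b_n=\exp(P_n^2+2m_{g,X_n})$.

Since $\|m_{g,X_n}-m\|_\infty\le C\|\tilde g\|_{\mathcal H_k}$, MMLT is weakly adaptive. So is WSABI if $m>0$ and $\|\tilde g\|_{\mathcal H_k}$ is small.

### 2.2 Weak Greedy Designs

A sequence $(x_n)$ is *$\gamma$-weak greedy* if $P_n(x_{n+1})\ge\gamma e_n$ for all $n\ge0$. We use three published results.

- For any design, $\operatorname{err}_n(g)\le Ce_n$ [10, Prop. 2.1].
- Every run of a weakly adaptive method is $\gamma$-weak greedy for some $\gamma>0$ [10, Thm. 3.3]. We have absorbed $\min q/\max q$ into $\gamma$.
- If the Kolmogorov $n$-widths of $\{k(\cdot,x):x\in\Omega\}$ in $\mathcal H_k$ are $O(n^{-\beta})$ for some $\beta>0$, then $e_n=O(n^{-\beta})$ for every weak greedy sequence [6, Cor. 3.3].

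The second result has a converse, so it suffices to construct bad weak greedy sequences.

**Lemma 2.1 (proof in Appendix A.1).** *Let $(x_n)$ be $\gamma$-weak greedy, with all $e_n>0$.*

*(i) For each $\gamma'\in(0,\gamma)$, there are continuous, data-independent $b_n$ with values in $[\gamma'^2,1]$ such that $x_{n+1}$ is the unique maximizer of $P_n^2b_n$.*

*(ii) For any $F,q$ as above and any $b_n$ with values in $[C_L,C_U]$, the sequence satisfies (3) for some $\tilde\gamma>0$. If $F(y)=y$ and $q$ is constant, one can take $\tilde\gamma=\gamma^2C_L/C_U$.*

### 2.3 Kernels and Upper Bounds

Let $\kappa_\nu$ be a univariate Matérn kernel of smoothness $\nu>0$, and put
$$r:=\nu+1/2.$$
Its RKHS on $[0,1]$, denoted by $W$, is the Sobolev space $H^r[0,1]$ with an equivalent norm [14, Chap. 10]. We consider three kernels:

- **(P)** the product kernel $k(x,y)=\prod_{i=1}^d\kappa_\nu(x^{(i)},y^{(i)})$;
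- **(A)** the additive kernel $k(x,y)=\sum_{i=1}^d\kappa_\nu(x^{(i)},y^{(i)})$;
- **(U)** the kernel (P) with its second factor replaced by $\kappa_{\nu'}$, where $\nu'>\max(\nu,1)$.

**Proposition 2.2 (proof in Appendix A.3).** *For these kernels, every design satisfies $e_n\ge c(n+1)^{-\nu}$. Every weak greedy sequence satisfies $e_n=O(n^{-\nu+\varepsilon})$ for all $\varepsilon>0$. For (A), one can take $\varepsilon=0$.*

The analysis of [10] thus gives $\operatorname{err}_n(g)=O(n^{-\nu+\varepsilon})$.

For comparison, a function of unit norm that vanishes on a sparse grid with $n$ points has $L_2$ norm $O(n^{-r+\varepsilon})$; see [7]. On this non-adaptive design, the same estimator has error $O(n^{-\nu-1/2+\varepsilon})$ for all three kernels.

## 3 Connections to Norming Sets

We now show that weak greedy points can be confined to a thin set. For $M\in\mathbb N$, let $I_i=[(i-1)/M,i/M]$, $1\le i\le M$. We call $I_i\times[0,1]$ a *column*, $[0,1]\times I_i$ a *row*, and $I_i\times I_j$ a *cell*.

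**Definition 3.1.** A closed set $Z\subset[0,1]^2$ is an *$M$-screen* if it meets $\{s\}\times I_i$ and $I_i\times\{t\}$ for all $s,t\in[0,1]$ and all $i$.

The first lemma says that a difference of values across a column persists along the column, unless that column carries much of the norm.

**Lemma 3.2 (proof in Appendix B.1).** *Let $0<\sigma<1$, and let $u\in W\otimes W$ with $\|u\|_\infty\le1$. There are $p_1,\dots,p_M\ge0$ with*
$$\sum_ip_i^2\le C_\sigma^2M^{-2\nu}\|u\|_{W\otimes W}^2$$
*such that, for all $s,s'\in I_i$, the function $\Delta:=u(s,\cdot)-u(s',\cdot)$ satisfies*
$$|\Delta(t)|\le\sigma+p_i,\qquad|\Delta(t)-\Delta(t')|\le\sigma+p_i|t-t'|^\nu\qquad(t,t'\in[0,1]). \tag{4}$$

If $u$ is small on a screen, a persistent difference across one column forces differences across many rows. One of these rows carries little norm, and the argument can be repeated from it. After $K$ steps we reach the exponent
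$$\theta_K:=r-\frac1{2\Sigma_K},\qquad\Sigma_K:=\sum_{j=0}^K(2\nu)^j.$$
For $K\ge1$ we have $\Sigma_K>1$ and $(1-2\nu)\Sigma_K<1$. Hence
$$\nu<\theta_K<\min(r,2\nu). \tag{5}$$

**Theorem 3.3 (proof in Appendix B.2).** *Let $K\in\mathbb N$ and $0<\eta<1/(2K+1)$. There is a constant $C$ such that, for all $M$, all $M$-screens $Z$ and all $u\in W\otimes W$,*
$$\|u\|_\infty\le\max\Big\{\eta^{-1}\max_Z|u|,\ CM^{-\theta_K}\|u\|_{W\otimes W}\Big\}.$$
*For functions $u(s,t)=v_1(s)+v_2(t)$ and any $\eta<1/3$, this holds with $r$ in place of $\theta_K$.*

A univariate estimate gives only the exponent $\nu$. The gain over $\nu$ is what produces our lower bounds.

For kernels (P) and (A), every slice $u(\cdot,\cdot,z)$ of $u\in\mathcal H_k$ has $W\otimes W$ norm at most $C\|u\|_{\mathcal H_k}$. For (A), the slice is also additive. Applying Thm. 3.3 to the slices of the functions in (1) gives the following.

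**Corollary 3.4.** *Consider kernel (P) with $\eta<1/(2K+1)$ and $\theta=\theta_K$, or kernel (A) with $\eta<1/3$ and $\theta=r$. There is a constant $C_1$ such that, for every design and every $M$-screen $Z$,*
$$e_n>C_1M^{-\theta}\quad\Longrightarrow\quad\max_{Z\times[0,1]^{d-2}}P_n\ge\eta e_n.$$

**A Function That Vanishes on a Screen.** Fix a smooth $\chi\ge0$ on $\mathbb R$, compactly supported in $(0,1)$, with $\int\chi=1$. Let $\chi_1$ and $\chi_2$ be the 1-periodic functions equal to $\chi(t)$ and $\chi(2t)$ on $[0,1]$. They have the same range, but their means are $1$ and $1/2$. Define
$$\phi_M(s,t):=\chi_1(Ms)-\chi_2(Mt),\qquad\Gamma:=\{(\min(2t,1),t):0\le t\le1\}.$$
Let $\Gamma_M$ consist of one translate of $M^{-1}\Gamma$ in each cell. These objects have four properties.

- **(S1)** $\phi_M$ vanishes on $\Gamma_M$ and on $M^{-1}\mathbb Z^2$.
- **(S2)** Each copy of $\Gamma$ meets every horizontal and vertical segment crossing its cell. In particular, $\Gamma_M$ is an $M$-screen.
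- **(S3)** If $M$ divides $N$, each point of a copy is within $3/N$ of a point of the same copy that lies in $N^{-1}\mathbb Z^2$.
- **(S4)** $\int_\Omega\phi_Mw\,dx\to\frac12\int_\Omega w\,dx$ as $M\to\infty$, for every continuous $w$.

The first two are immediate. For (S3), round the parameter of $\Gamma$ to a multiple of $M/N$. Property (S4) is periodic averaging.

## 4 Lower Bounds for Adaptive Bayesian Quadrature

### 4.1 Lower Bounds for Product Kernels

Put $\beta_K:=\nu r/\theta_K$. By (5), $\beta_K<r$ for all $K\ge1$. As $K\to\infty$, the exponent $\theta_K$ increases to $\min(r,2\nu)$, so
$$\beta_K\downarrow\max(\nu,r/2).$$
This limit equals $\nu$ when $\nu\ge1/2$.

**Theorem 4.1 (proof in Appendix C.1).** *Let $k$ be the kernel (P), with $\nu>0$ and $d\ge2$. Let $K\in\mathbb N$, $0<\gamma<1/(2K+1)$ and $\beta>\beta_K$. There is a $\gamma$-weak greedy sequence such that, for every continuous $\pi>0$,*
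$$E_n(\pi)\ge c_\pi\,n^{-\beta}\qquad\text{for all }n\ge1.$$

One infinite design thus works for all sample sizes and all such densities, including the uniform one. Most of the loss already appears for moderate $\gamma$, as these rounded values of $\beta_K$ show.

| $\nu$ | Sparse grids | $\gamma<1/3$ | $\gamma<1/5$ | $\gamma<1/7$ | Guaranteed by [10] |
|---|---|---|---|---|---|
| 1/2 | 1 | 0.667 | 0.600 | 0.571 | 0.5 |
| 3/2 | 2 | 1.600 | 1.529 | 1.509 | 1.5 |
| 5/2 | 3 | 2.571 | 2.514 | 2.503 | 2.5 |

For $\nu<1/2$, the limit $r/2$ exceeds $\nu$. In two dimensions, the upper bound can be improved to match it.

**Proposition 4.2 (proof in Appendix C.2).** *For kernel (P) with $d=2$ and $\nu<1/2$, every weak greedy sequence satisfies $E_n(\pi)=O(n^{-r/2+\varepsilon})$ for all $\varepsilon>0$.*

Let $\beta^*$ be the supremum of all $\beta$ such that $E_n(\pi)=O(n^{-\beta})$ for every weakly adaptive design. Lemma 2.1, Prop. 2.2, Thm. 4.1 and Prop. 4.2 determine it.

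**Corollary 4.3.** *For kernel (P),*
$$\beta^*=\begin{cases}\nu&\text{if }\nu\ge1/2\text{ and }d\ge2,\\ \nu/2+1/4&\text{if }\nu<1/2\text{ and }d=2.\end{cases}$$

The slow rate is also seen on one fixed integrand, and it persists under nonlinear transformations.

**Corollary 4.4 (proof in Appendix C.3).** *In the setting of Thm. 4.1, let $\nu\ge1/2$. Suppose that $T\in C^2(\mathbb R)$ and $T'(m(x))>0$ on $\Omega$. For every $\rho>0$, there are a $\gamma$-weak greedy sequence and a function $g$ with $\|g-m\|_{\mathcal H_k}\le\rho$ such that*
$$\operatorname{err}_n(g)\ge n^{-\beta}\qquad\text{for all large }n.$$

By Lemma 2.1(ii), this gives slow runs of (3), for some $\tilde\gamma>0$, for MMLT and for WSABI with $m>0$. For WSABI-L with constant $m$ and uniform $\pi$, we have $C_L/C_U\to1$ as $\rho\to0$. Every tolerance $\tilde\gamma<1/9$ then permits a polynomial loss.

### 4.2 Lower Bounds for Additive Kernels

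For additive kernels, a fixed $\gamma$ gives the full loss.

**Theorem 4.5 (proof in Appendix C.4).** *Let $k$ be the kernel (A), with $\nu>0$ and $d\ge2$, and let $0<\gamma<1/3$. There is a $\gamma$-weak greedy sequence such that, for every continuous $\pi>0$,*
$$0<\limsup_{n\to\infty}n^\nu E_n(\pi)<\infty.$$

The guarantee $O(n^{-\nu})$ therefore cannot be replaced even by $o(n^{-\nu})$ for the worst-case error.

### 4.3 Discussion of Exact Maximization

The designs above use either a purpose-built factor $b_n$ or inexact maximization. Both are allowed in [10]. The next result shows that the loss can also occur for an existing method that is run exactly.

For $0<\zeta<1$, consider the $\zeta$-Hölder Takagi–Landsberg function
$$\Lambda(t):=\sum_{j\ge0}2^{-\zeta j}\operatorname{dist}(2^jt,\mathbb Z).$$

**Theorem 4.6 (proof in Appendix C.5).** *Let $k$ be the kernel (U), let $\pi(s,t,z)\propto e^{-\Lambda(t)}$, and let $m$ be a positive constant. Run WSABI-L or WSABI-M with $\tilde\gamma=1$, breaking ties by any deterministic rule based on the past data. For every $\rho>0$ and all $n\ge1$,*
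$$\sup_{g>0,\ \|g-m\|_{\mathcal H_k}\le\rho}\operatorname{err}_n(g)\ge c\,n^{-\beta},\qquad\beta=\frac{\nu}{1-\zeta}\Big(1+\frac1{2\nu'}\Big).$$
*Here each $g$ is evaluated on the design that the method generates for it.*

For large $\nu'$ and small $\zeta$, this exponent is arbitrarily close to the guaranteed exponent $\nu$. Sparse grids attain $\nu+1/2$ on the same problem.

## 5 Conclusion and Outlook

Weak adaptivity gives the optimal integration rate for isotropic Matérn kernels. For product kernels with $\nu\ge1/2$ and for additive kernels, it guarantees only the rate of uniform approximation. The exponent from [10] is the best possible for these kernels, and a faster rate requires further assumptions on the acquisition function or its maximization.

Three questions remain open. For kernel (P), we approach the exponent $\nu$ as $\gamma\to0$, and we do not know whether a fixed $\gamma$ attains it. Our bounds for (P) and (A) do not cover $\gamma\ge1/3$, which includes exact maximization of the unweighted posterior variance. Finally, we have not determined $\beta^*$ for (P) when $d\ge3$ and $\nu<1/2$.

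## A Appendices for Section 2

### A.1 Proof of Lemma 2.1

For (i), choose $\varepsilon>0$ with $\gamma^2e^{-\varepsilon\sqrt d}\ge\gamma'^2$, and put
$$b_n(x):=e^{-\varepsilon|x-x_{n+1}|}\frac{P_n(x_{n+1})^2}{\max\{P_n(x),P_n(x_{n+1})\}^2}.$$
Then $\gamma'^2\le b_n\le1$. The function
$$P_n(x)^2b_n(x)=e^{-\varepsilon|x-x_{n+1}|}\min\{P_n(x),P_n(x_{n+1})\}^2$$
has the unique maximizer $x_{n+1}$.

For (ii), the value of $q^2P_n^2$ at $x_{n+1}$ is at least $c_0:=\gamma^2(\min q/\max q)^2$ times its maximum. These maxima are bounded uniformly in $n$. On a bounded interval we have $F(c_0y)\ge c_1F(y)$ for some $c_1>0$, with $c_1=c_0$ if $F(y)=y$. So (3) holds with $\tilde\gamma=c_1C_L/C_U$. ∎

### A.2 Univariate Estimates

**Lemma A.1.** *For every $\ell>0$ there is a linear splitting $v=S_\ell v+D_\ell v$ of functions $v\in W$ with the following properties. The constant $C$ depends only on the kernel.*

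*(a) $\|(S_\ell v)'\|_\infty\le C\ell^{-1}\|v\|_\infty$.*

*(b) If $\ell=Lh$ with $L\ge1$, then*
$$\sum_{0\le i<1/h}\ \sup_{[ih,(i+1)h]\cap[0,1]}|D_\ell v|^2\le CL^{2r}h^{2\nu}\|v\|_W^2.$$

*(c) If $\nu>1$, then $\|(D_\ell v)'\|_\infty\le C\ell^{\nu-1}\|v\|_W$.*

*(d) If $\nu\le1/2$, then $\|(S_\ell v)'\|_{L_2}\le C\ell^{r-1}\|v\|_W$.*

*Proof.* Extend $v$ linearly to $\bar v$ on $\mathbb R$ by higher-order reflection and a cutoff. This extension is bounded both in the uniform norm and in $H^r$ [1, Chaps. 5 and 7]. Choose an even Schwartz function $\psi$ whose Fourier transform is compactly supported, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. Put
$$S_\ell v:=\ell^{-1}\psi(\cdot/\ell)*\bar v,\qquad D_\ell v:=\bar v-S_\ell v.$$

Differentiating the convolution gives (a). Plancherel's theorem gives (d), since $|\omega\hat\psi(\ell\omega)|\le C\ell^{r-1}|\omega|^r$ for $r\le1$. The Fourier transform of $w:=D_\ell v$ is supported in $|\omega|\ge1/\ell$ and is dominated by that of $\bar v$. The Cauchy–Schwarz inequality then gives (c).

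For (b), note that $1+h^2\omega^2\le2L^2h^2\omega^2$ on the support of $\hat w$. Hence
$$\|w(h\,\cdot)\|_{H^r(\mathbb R)}^2\le Ch^{-1}\int(1+h^2\omega^2)^r|\hat w|^2\,d\omega\le CL^{2r}h^{2\nu}\|v\|_W^2.$$
It remains to apply $\sum_i\sup_{[i,i+1]}|u|^2\le C\|u\|_{H^r(\mathbb R)}^2$ to $u=w(h\,\cdot)$. This inequality holds because $\kappa_\nu$ decays exponentially, so the Gram matrices $(\kappa_\nu(t_i,t_j))$ with $t_i\in[i,i+1]$ have uniformly bounded row sums. ∎

Take $h=|t-t'|$ and $L$ large in (a) and (b). For every $\sigma>0$, this gives
$$|v(t)-v(t')|\le\sigma\|v\|_\infty+C_\sigma|t-t'|^\nu\|v\|_W. \tag{6}$$

We also use two norm bounds:
$$\|\chi((\cdot-s_0)/h)\|_W\le Ch^{-\nu},\qquad\|\varphi\,\chi_i(M\,\cdot)\|_W\le C_\varphi M^r. \tag{7}$$
Here $0<h\le1$, $i\in\{1,2\}$, and $\varphi$ is a fixed smooth function. The first follows by scaling. The second follows by interpolation between $L_2$ and $H^{\lceil r\rceil}$.

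Finally, let $\nu_0:=\min(\nu,1/2)$. Since $W$ embeds in the $\nu_0$-Hölder functions, every design satisfies
$$|P_n(x)-P_n(y)|\le\|k(\cdot,x)-k(\cdot,y)\|_{\mathcal H_k}\le C|x-y|^{\nu_0}. \tag{8}$$

### A.3 Proof of Proposition 2.2

Some open subinterval of $[0,1]$ of length $1/(n+1)$ contains no first coordinate of a design point. Take a bump on it that is constant in the other variables. By (7) and (1), $e_n\ge c(n+1)^{-\nu}$.

For the upper bound we use the usual sparse tensor construction. Let $\Pi_l$ be the orthogonal projection in $W$ onto the kernel translates at $2^{-l}\mathbb Z\cap[0,1]$, and let $\Pi_{-1}=0$. By (6) with $\sigma=1/2$, a function vanishing on this grid satisfies $\|v\|_\infty\le C2^{-l\nu}\|v\|_W$. Equivalently,
$$\|(I-\Pi_l)\kappa_\nu(\cdot,s)\|_W\le C2^{-l\nu}.$$
The mutually orthogonal projections $R_l:=\Pi_l-\Pi_{l-1}$ therefore have rank at most $2^{l+1}$ and satisfy $\|R_l\kappa_\nu(\cdot,s)\|_W\le C2^{-l\nu}$. The same bounds hold for $\kappa_{\nu'}$.

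For (P) and (U), consider the projection
$$\sum_{l_1+\dots+l_d\le L}R_{l_1}\otimes\dots\otimes R_{l_d}.$$
It has rank $O(2^LL^{d-1})$ and approximates every $k(\cdot,x)$ within $O(2^{-L\nu}L^{(d-1)/2})$. The Kolmogorov widths are thus $O(n^{-\nu+\varepsilon})$. For (A), applying $\Pi_L$ to each summand gives widths $O(n^{-\nu})$. Now apply [6, Cor. 3.3]. ∎

## B Appendices for Section 3

### B.1 Proof of Lemma 3.2

Apply Lemma A.1 in the first variable with $\ell=L/M$. This splits $\Delta=\Delta_0+\Delta_1$ into the contributions of $S_\ell$ and $D_\ell$. By (a), we can choose $L=L(\sigma)$ so that $\|\Delta_0\|_\infty\le\sigma/5$. Then $\|\Delta_1\|_\infty\le3$.

Write $u=\sum_jv_j\otimes\varphi_j$, where $(\varphi_j)$ is an orthonormal basis of $W$. Then $\sum_j\|v_j\|_W^2=\|u\|_{W\otimes W}^2$ and
$$\Delta_1=\sum_j\big(D_\ell v_j(s)-D_\ell v_j(s')\big)\varphi_j.$$
Hence $\|\Delta_1\|_W\le2y_i$, where $y_i^2:=\sum_j\sup_{I_i}|D_\ell v_j|^2$. By (b),
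$$\sum_iy_i^2\le C_\sigma M^{-2\nu}\|u\|_{W\otimes W}^2.$$

The embedding of $W$ into the bounded functions gives $|\Delta(t)|\le\sigma/5+Cy_i$. Applying (6) to $\Delta_1$, with $\sigma/5$ in place of $\sigma$, gives
$$|\Delta(t)-\Delta(t')|\le\tfrac25\sigma+\tfrac35\sigma+C_\sigma y_i|t-t'|^\nu.$$
Take $p_i$ to be a sufficiently large constant multiple of $y_i$. ∎

### B.2 Proof of Theorem 3.3

Write $\|u\|=\|u\|_{W\otimes W}$. By homogeneity, it suffices to assume $\|u\|_\infty=1$ and $\max_Z|u|\le\eta$, and to prove $\|u\|\ge cM^{\theta_K}$.

Since $(2K+1)\eta<1$, we can choose $\sigma>0$ so that
$$\tau_j:=1-\eta-2j(\eta+\sigma)\ge2\sigma\qquad(0\le j\le K).$$
Lemma 3.2 assigns a weight $p_i$ to each column and, by symmetry, a weight to each row. In either family, the squared weights sum to at most $A^2$, where
$$A:=C_\sigma M^{-\nu}\|u\|.$$

Call the $i$-th column *$\tau$-active* if $|u(s,t)-u(s',t)|\ge\tau$ for some $s,s'\in I_i$ and some $t$. Define active rows symmetrically. By (4), a $2\sigma$-active row or column has weight at least $\sigma$.

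**Start.** Take $(s,t)$ with $|u(s,t)|=1$, and let $s\in I_i$. The screen meets $I_i\times\{t\}$, so this column is $\tau_0$-active. Denote its weight by $\omega_0$.

**Step.** Let $j<K$, and suppose that a row or column is $\tau_j$-active, with weight $\omega_j\in[\sigma,A]$. By symmetry, assume it is a column, with witnesses $s,s',t$. Put $h:=(\sigma/\omega_j)^{1/\nu}\le1$.

If $Mh<4$, then $A\ge\omega_j>\sigma(M/4)^\nu$. This gives $\|u\|\ge cM^{2\nu}$, which suffices by (5). So assume $Mh\ge4$.

By (4),
$$|u(s,t')-u(s',t')|\ge\tau_j-2\sigma\qquad\text{for }t'\in[t-h,t+h]\cap[0,1].$$
This interval has length at least $h$, so it contains at least $Mh-2\ge Mh/2$ of the intervals $I_l$. For each of them, choose $t_1,t_2\in I_l$ with $(s,t_1)\in Z$ and $(s',t_2)\in Z$. Then
$$|u(s',t_1)-u(s',t_2)|\ge|u(s',t_1)-u(s,t_1)|-2\eta\ge\tau_{j+1}.$$

Thus at least $Mh/2$ rows are $\tau_{j+1}$-active. One of them has weight
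$$\omega_{j+1}\le A\sqrt{\frac2{Mh}}=y\,\omega_j^{1/(2\nu)},\qquad y:=\sqrt2\,\sigma^{-1/(2\nu)}AM^{-1/2}.$$

**Conclusion.** We have $\omega_0\le A\le yM^{1/2}$. Induction gives
$$\omega_j^{(2\nu)^j}\le y^{\Sigma_j}M^{1/2}\qquad(0\le j\le K).$$
Since $\omega_K\ge\sigma$, it follows that $y\ge cM^{-1/(2\Sigma_K)}$. But $y$ is a constant multiple of $M^{-r}\|u\|$, so $\|u\|\ge cM^{\theta_K}$.

**Additive functions.** Take $K=1$. The difference $u(s,\cdot)-u(s',\cdot)$ is now constant. The argument with $t_1,t_2$ therefore shows that all $M$ rows are $\tau_1$-active. Hence $M\sigma^2\le A^2$, which gives $\|u\|\ge cM^r$. ∎

## C Appendices for Section 4

### C.1 Proof of Theorem 4.1

To obtain a bound for every $n$, we keep the design in the zero sets of infinitely many functions at once. Functions with nearby frequencies are placed in disjoint slabs.

**Test functions.** Fix $\eta\in(\gamma,1/(2K+1))$, and put
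$$\theta:=\theta_K,\qquad\lambda:=\beta/\beta_K>1,\qquad M_j:=2^{\lceil\lambda^j\rceil}.$$
Choose a power of two $J$ with $\nu_0\lambda^J\ge r$, and then $j_0$ with $M_{j_0}\ge J$. Each $M_j$ divides $M_{j+1}$, and
$$M_{j+1}\le2M_j^\lambda,\qquad M_{j+J}^{-\nu_0}\le2^rM_j^{-r}. \tag{9}$$

For $j\ge j_0$, let $l_j\in\{0,\dots,J-1\}$ be the residue of $j$ modulo $J$. Define
$$u_j(s,t,z):=\chi(Js-l_j)\,\phi_{M_j}(s,t),\qquad Z_j:=\{x\in\Omega:u_i(x)=0\text{ for all }i\ge j\}.$$
The sets $Z_j$ are compact and increasing. Each $u_j$ is a difference of two tensor products, each with only one oscillating factor. So (7) and (S4) give
$$\|u_j\|_{\mathcal H_k}\le CM_j^r,\qquad\liminf_{j\to\infty}\int u_j\pi\,dx>0. \tag{10}$$

**Admissible points in $Z_j$.** For $j\le i<j+J$, take the copies of $\Gamma$ in $\Gamma_{M_i}$ whose cells lie in the slab $[l_i/J,(l_i+1)/J]\times[0,1]$. Let $Y_j$ be the union of all these copies.

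Each slab occurs for exactly one $i$. Every cell of side $1/M_j$ lies in a slab and is tiled by cells of the corresponding side $1/M_i$. By (S2), $Y_j$ is an $M_j$-screen.

Let $N=M_{j+J}$, and consider a point of $Y_j$ on a copy with index $i$. By (S3), it is within $3/N$ of a point $y\in N^{-1}\mathbb Z^2$ on the same copy. For every $z$ and every $i'\ge j$, we have $u_{i'}(y,z)=0$:

- for $i'=i$, by (S1);
- for the other $i'<j+J$, because the cutoff vanishes;
- for $i'\ge j+J$, by (S1), since $N$ divides $M_{i'}$.

Hence $(y,z)\in Z_j$. By (8) and (9), every design satisfies
$$\max_{Y_j\times[0,1]^{d-2}}P_n\le\max_{Z_j}P_n+C_2M_j^{-r}.$$

Choose $B>\max\{C_1,\ C_2/(\eta-\gamma),\ e_0M_{j_0}^\theta\}$. Since $\theta<r$, Cor. 3.4 gives
$$e_n\ge BM_j^{-\theta}\quad\Longrightarrow\quad\max_{Z_j}P_n\ge\eta e_n-C_2M_j^{-\theta}\ge\gamma e_n. \tag{11}$$

**The design.** Given $X_n$, let $j(n)$ be the least $j\ge j_0$ with $e_n\ge BM_j^{-\theta}$. It exists because $e_n>0$, and it exceeds $j_0$ by the choice of $B$. Let $x_{n+1}$ maximize $P_n$ on $Z_{j(n)}$.

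By (11), the sequence is $\gamma$-weak greedy. So $e_n$ decreases to zero, and $j(n)$ is nondecreasing and tends to infinity. In particular $X_n\subset Z_{j(n)}$, so $u_{j(n)}\in V_n$.

Minimality of $j(n)$ gives $e_n<BM_{j(n)-1}^{-\theta}$. By (9) and Prop. 2.2,
$$M_{j(n)}\le2(B/e_n)^{\lambda/\theta}\le Cn^{\nu\lambda/\theta}.$$
For all large $n$, (2) and (10) now give
$$E_n(\pi)\ge cM_{j(n)}^{-r}\ge cn^{-\nu r\lambda/\theta}=cn^{-\beta}.$$
Since $E_n(\pi)$ is nonincreasing, decreasing $c$ extends this to all $n\ge1$. ∎

### C.2 Proof of Proposition 4.2

If a cell of side $1/M$ contains no design point, a product of two bumps and (7) give $e_n\ge cM^{-2\nu}$. Take $M=\lfloor n^{1/2-\varepsilon}\rfloor$ with $0<\varepsilon<1/2$. By Prop. 2.2, every cell contains a design point once $n$ is large.

Apply Lemma A.1(b) and (d) with $\ell=1/M$, and use the Cauchy–Schwarz inequality on each $I_i$. This gives
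$$\sum_i\sup_{s,s'\in I_i}|v(s)-v(s')|^2\le CM^{-2\nu}\|v\|_W^2.$$

Let $u\in V_n$ have unit norm, and expand it as in Appendix B.1. We obtain numbers $p_i$ with $\sum_ip_i^2\le CM^{-2\nu}$ such that $|u(s,t)-u(s',t)|\le p_i$ for all $s,s'\in I_i$ and all $t$. Symmetry gives numbers $p_j'$ for the rows.

Since $u$ has a zero in each cell, $|u|\le p_i+p_j'$ on $I_i\times I_j$. Therefore
$$\|u\|_{L_2}^2\le\frac2M\Big(\sum_ip_i^2+\sum_jp_j'^2\Big)\le CM^{-2r}.$$
Thus $E_n(\pi)\le CM^{-r}$, which proves the claim. ∎

### C.3 Proof of Corollary 4.4

Since $\beta_K<r\le2\nu$, we can choose $\beta'\in(\beta_K,\min(\beta,2\nu))$. Take the sequence given by Thm. 4.1 for $\beta'$. Let $\mathcal B$ be the closed ball of radius $\rho$ in $\mathcal H_k$. After decreasing $\rho$, the weight $w_h:=T'(m+h)\pi$ is continuous and positive for every $h\in\mathcal B$.

Define $\Phi:\mathcal B\to\mathcal B$ by
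$$\Phi(h):=\rho\sum_{i\ge1}\frac1{i(i+1)}\,\frac{Q_{2^i}v_{w_h}}{E_{2^i}(w_h)}.$$
The denominators are positive by Thm. 4.1, and the series converges uniformly in $h$.

If $h_j\to h$ weakly in $\mathcal B$, then $h_j\to h$ pointwise and boundedly. Hence $w_{h_j}\to w_h$ in $L_1$, and $v_{w_{h_j}}\to v_{w_h}$ in norm. So $\Phi(h_j)\to\Phi(h)$ in norm. It follows that $\Phi$ is continuous with relatively compact image, and Schauder's theorem gives a fixed point $\tilde g$.

Put $g:=m+\tilde g$ and $w:=w_{\tilde g}$. We have $\|Q_n\tilde g\|_\infty\le\rho e_n$, so Taylor's theorem gives
$$\int\big(T(g)-T(m_{g,X_n})\big)\pi\,dx=\langle Q_nv_w,\tilde g\rangle_{\mathcal H_k}+O(e_n^2).$$
Since $Q_nQ_{n'}=Q_{\max(n,n')}$, the fixed-point equation gives
$$\langle Q_nv_w,\tilde g\rangle_{\mathcal H_k}=\rho\sum_{i\ge1}\frac1{i(i+1)}\,\frac{E_{\max(n,2^i)}(w)^2}{E_{2^i}(w)}.$$

All terms are nonnegative. For $n\ge2$, the term $i=\lceil\log_2n\rceil$ is at least $cn^{-\beta'}(\log n)^{-2}$. This dominates $n^{-\beta}$. It also dominates the remainder, which is $O(n^{-2\nu+\varepsilon})$ for every $\varepsilon>0$. ∎

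### C.4 Proof of Theorem 4.5

The upper bound follows from Prop. 2.2. For the lower bound, fix $\eta\in(\gamma,1/3)$. We build the design in stages, always using points whose first two coordinates are dyadic rationals.

At the start of a stage, choose a power of two $M$ so large that $C_1M^{-r}<e_n$ and all existing points have $(s,t)\in M^{-1}\mathbb Z^2$. As long as $e_n>C_1M^{-r}$, add a point of $\Gamma_M\times[0,1]^{d-2}$ with dyadic $s,t$ and $P_n\ge\gamma e_n$. Such a point exists by Cor. 3.4, (S3) and the continuity of $P_n$.

Each stage ends, because $e_n\to0$ along any infinite weak greedy sequence. At its end, $\phi_M$ vanishes on all design points by (S1), and $C_1M^{-r}\ge e_n$. Moreover, $\|\phi_M\|_{\mathcal H_k}\le CM^r$ by (7).

The values of $M$ strictly increase from stage to stage. By (S4) and Prop. 2.2, at the end of every sufficiently late stage,
$$E_n(\pi)\ge cM^{-r}\ge ce_n\ge cn^{-\nu}.\qquad∎$$

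### C.5 Proof of Theorem 4.6

First run the method on $g=m$. Then $a_n=\pi^2P_n^2(m^2+\xi P_n^2)$, so the design is $\gamma$-weak greedy for some $\gamma>0$. We show that its second coordinates lie on a coarse dyadic grid.

**Regularity in $t$.** Let $u\in V_n$ have unit norm. Its restriction to a line in the $t$ direction is bounded by $e_n$ and has $H^{\nu'+1/2}$ norm at most $C$. Apply Lemma A.1(a) and (c) for $\nu'$, with $\ell=e_n^{1/\nu'}$. This gives $|\partial_tu|\le Ce_n^{1-1/\nu'}$. By (1), $P_n/e_n$ is Lipschitz in $t$ with constant $L_n:=Ce_n^{-1/\nu'}$.

**Location of the maximizer.** Let $x_{n+1}=(s,t_*,z)$, and let $j\ge0$ be an integer with
$$2^{j(1-\zeta)}\ge9L_n/\gamma. \tag{12}$$
We claim that $t_*\in2^{-j}\mathbb Z$. Otherwise, $t_*=(1-\mu)t_0+\mu t_1$ for adjacent points $t_0,t_1$ of this grid and some $0<\mu<1$.

Keep $s$ and $z$ fixed. By (12) and $P_n(x_{n+1})\ge\gamma e_n$, we have $P_n\ge\gamma e_n/2$ on $[t_0,t_1]$. On this interval, $\frac12\log a_n$ equals $G-\Lambda$ up to an additive constant, where
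$$G:=\log P_n+\tfrac12\log(m^2+\xi P_n^2).$$
The derivative of $G$ with respect to $P_n$ lies between $0$ and $2/P_n$. So $G$ is Lipschitz in $t$ with constant $4L_n/\gamma$.

The terms of $\Lambda$ with index below $j$ are affine on $[t_0,t_1]$. The others are nonnegative and vanish at both endpoints. The $j$-th term equals $2^{-\zeta j}\min(\mu,1-\mu)$ at $t_*$. Therefore
$$\begin{aligned}&(1-\mu)(G-\Lambda)(t_0)+\mu(G-\Lambda)(t_1)-(G-\Lambda)(t_*)\\&\qquad\ge\min(\mu,1-\mu)\big(2^{-\zeta j}-8\gamma^{-1}L_n2^{-j}\big)>0.\end{aligned}$$
One endpoint then has a larger acquisition value than $x_{n+1}$. This contradiction proves the claim.

**The integrand.** By Prop. 2.2, $L_i\le Cn^{\nu/\nu'}$ for all $i<n$. Hence there is a power of two
$$N\le Cn^{\nu/(\nu'(1-\zeta))}$$
such that the second coordinates of $x_1,\dots,x_n$ lie in $N^{-1}\mathbb Z$.

The function $u(s,t,z):=\chi_1(Nt)$ is nonnegative, vanishes on $X_n$ and has integral $1$. By (7) for $\nu'$, its norm is at most $CN^{\nu'+1/2}$. Put $g:=m+\rho u/\|u\|_{\mathcal H_k}$.

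By induction, the method selects the same first $n$ points for $g$ as for $m$, and observes the same values. Its posterior mean is therefore $m$. Since $T(g)-T(m)\ge m(g-m)\ge0$,
$$\operatorname{err}_n(g)\ge\frac{m\rho\min_\Omega\pi}{\|u\|_{\mathcal H_k}}\ge cN^{-\nu'-1/2}\ge cn^{-\beta}.\qquad∎$$
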